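# A Sharp Square-Root Limit on Off-Policy Traces in Exact Tabular Divergence-Regularized Actor-Critic

Claude

*Autonomous unpublished manuscript*

## Abstract

The critic of divergence-regularized multi-agent actor-critic (DMAC) learns from replayed TD($\lambda$) returns without importance weights. The best known general guarantee for such returns requires $\lambda<(1-\gamma)/(2\gamma)$. We determine how large $\lambda$ can be for exact tabular updates with a fixed target policy and a target critic softly updated at rate $\tau$. For fixed $\tau\in(0,1)$ and $\gamma\to1$, convergence in every game and under every sequence of replay policies holds up to
$$\lambda=(1+o(1))\sqrt{(1-\tau)(1-\gamma)/2}.$$
Beyond this value there are periodic orbits. For $\tau=1$ the known bound is optimal. With a fixed replay policy, positive regularization and $\tau<1$, we also find the exact worst-case threshold of local stability. Above it, a two-action game makes the critic fail to converge from almost every initialization, even if the target policy is updated too. At DMAC's values $\gamma=0.99$, $\tau=0.01$ and $\lambda=0.8$, five states suffice.

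## 1 Introduction

Multi-step returns are hard to use off-policy in cooperative multi-agent reinforcement learning (MARL), because importance weights multiply over both time steps and agents. Su and Lu (2022) proposed DMAC, which avoids these weights. Their Proposition 4 shows that the optimal divergence-regularized Q-function satisfies its Bellman equation whichever next action is inserted. On this basis they train the critic on replayed actions and extend it to TD($\lambda$).

That identity locates the fixed point of the update, but it does not show that the update converges. Their convergence theorems concern policy iteration with on-policy evaluation and do not cover this question. For unweighted traces, the available guarantee is $\lambda<(1-\gamma)/(2\gamma)$ (Harutyunyan et al., 2016). At $\gamma=0.99$ this is about $0.005$, whereas Su and Lu report $\lambda=0.8$ for their COMA experiments. One might hope that the slowly moving target critic of DMAC closes the gap.

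We show how much of the gap it can close. For any fixed soft update rate $\tau\in(0,1)$, the admissible $\lambda$ grows from order $1-\gamma$ to order $\sqrt{1-\gamma}$, and no further. We identify the leading constant and give bounds within a factor $2\sqrt2$ for all $\gamma$ and $\tau$. We also show that fixing the replay policy, moving the target policy, or keeping each agent's replay policy close to its optimal policy does not guarantee convergence.

All results concern expected updates applied to every state-action pair at once, with an exact joint policy improvement step. The convergence results fix the target policy, as in the inner problem of DMAC. We make no claim about sampled, asynchronous or neural updates.

## 2 Related Work

**Off-policy traces.** Without regularization, the operator we study is the $Q^*(\lambda)$ operator of Harutyunyan et al. (2016). They proved that it contracts when $\lambda<(1-\gamma)/(2\gamma)$, and they also treated sampled asynchronous updates in that range. Ok et al. (2026) analyzed truncated traces; for returns of at least two steps, their control threshold is still of order $1-\gamma$. Kozuno et al. (2021) gave an oscillating example with $\lambda=1$ and no averaging. Retrace (Munos et al., 2016) obtains convergence by cutting traces with probability ratios, although it can diverge under function approximation (Touati et al., 2018). Our examples are tabular and allow arbitrarily small $\tau$.

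**Averaged iterations.** A soft update is a Krasnosel'skii–Mann step. Cominetti et al. (2014) and Bravo and Cominetti (2018) bounded its residual by coupling two random walks, and Lee and Ryu (2025) applied such bounds to value iteration. Bravo et al. (2019) allowed errors in the iteration. Our Lemma 2 solves a discounted version of their recursion in closed form. To reach the sharp constant we use convexity of the Bellman operator and a different coupling. It combines reflection (Lindvall and Rogers, 1986) with a delay that makes it causal in the sense of Backhoff et al. (2017). Our almost-everywhere statements use the stable manifold argument of Lee et al. (2016).

## 3 Preliminaries

**Cooperative Markov games** have a finite state space $S$, a finite joint action space $A$, a transition kernel $P$, a shared real reward $r$ and a discount $\gamma\in(0,1)$. We write $x=(s,a)$ and use the sup norm throughout. For a joint policy $\mu$, let
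$$(P^\mu Q)(x)=\sum_{s',a'}P(s'|x)\,\mu(a'|s')\,Q(s',a').$$

**Divergence regularization** uses a target policy $\rho$ of full support and a coefficient $\omega\ge0$. Define
$$V_Q(s)=\max_{\pi}\Big\{\sum_a\pi(a|s)Q(s,a)-\omega D_{\rm KL}\big(\pi(\cdot|s)\,\|\,\rho(\cdot|s)\big)\Big\},\qquad TQ=r+\gamma PV_Q .$$
Let $\pi_Q$ be a maximizing joint policy. The operator $T$ is a $\gamma$-contraction, with fixed point $Q^*$. Since $\pi_Q$ is feasible in the definition of $V_{Q'}$,
$$TQ-TQ'\le\gamma P^{\pi_Q}(Q-Q').\tag{1}$$
For $\omega>0$ we have $\pi_Q\propto\rho\, e^{Q/\omega}$. Hence $Q(s,a)-\omega\log\frac{\pi_Q(a|s)}{\rho(a|s)}=V_Q(s)$ for every $a$, the consistency property of Nachum et al. (2017).

## 4 Method

We first write down the critic iteration. We then give a convergence range and a counterexample, and determine the sharp threshold. Finally we treat fixed replay policies. Proofs are in Appendix A.

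### 4.1 Off-Policy Critic

Let $\lambda\in[0,1]$ and $\tau\in(0,1]$, and put
$$c=\gamma\lambda,\qquad q=1-\tau .$$
Su and Lu display only their one-step target. We use its standard $\lambda$-extension, with target critic $Q$ and actor $\pi_Q$:
$$y_t=r_t+\gamma\Big[(1-\lambda)Q(x_{t+1})+\lambda y_{t+1}-\omega\log\frac{\pi_Q(a_{t+1}|s_{t+1})}{\rho(a_{t+1}|s_{t+1})}\Big].$$
By the consistency property,
$$y_0-Q(x_0)=\sum_{t\ge0}c^t\big(r_t+\gamma V_Q(s_{t+1})-Q(x_t)\big).$$
Suppose that the replayed trajectories of iteration $k$ follow a policy $\mu_k$, and that the online critic fits the expected target exactly. The soft update of the target critic is then
$$Q_{k+1}=Q_k+\tau u_k,\qquad u_k=(I-cP^{\mu_k})^{-1}(TQ_k-Q_k).\tag{2}$$
For $\omega=0$ we take (2) as the definition; it is averaged $Q^*(\lambda)$.

Given $\gamma$, $\tau$ and $\omega$, we call $\lambda$ **safe** if $Q_k\to Q^*$ for every game, every fixed $\rho$, every sequence $(\mu_k)$ and every $Q_0$.

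### 4.2 Convergence

With $e_k=cP^{\mu_k}u_k$, iteration (2) reads
$$Q_{k+1}=qQ_k+\tau(TQ_k+e_k),\tag{3}$$
where $\|e_k\|\le c\|u_k\|$. The trace thus introduces an error proportional to the *increment* of the critic. We therefore study how errors affect increments.

Let $\xi$ be geometric, with $\Pr(\xi=i)=\tau q^{i-1}$ for $i\ge1$. For a bounded input $(e_k)_{k\in\mathbb Z}$, a bounded sequence $(Q_k)_{k\in\mathbb Z}$ solves (3) if and only if
$$Q_k=\mathbb E\,[TQ_{k-\xi}+e_{k-\xi}].\tag{4}$$
The right side is a $\gamma$-contraction on bounded sequences, so there is exactly one bounded solution. We call $\Gamma$ a **gain bound** if this solution always satisfies
$$\sup_k\|Q_{k+1}-Q_k\|\le\tau\Gamma\sup_k\|e_k\|.$$

**Lemma 1 (Small Gain).** *Let $\Gamma$ be a gain bound, $c\le1$ and $c\Gamma<1$. Every sequence $(Q_k)_{k\ge0}$ satisfying (3) with $\|e_k\|\le c\|Q_{k+1}-Q_k\|/\tau$ converges geometrically to $Q^*$.*

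**Lemma 2 (Explicit Gain).** *In every game, $1/c_{\rm safe}$ is a gain bound, where*
$$c_{\rm safe}=\tfrac14\Big(\tau(1-\gamma)+\sqrt{\tau^2(1-\gamma)^2+4(1-\tau)(1-\gamma)}\Big).$$

Together these lemmas give our first theorem.

**Theorem 1 (Convergence).** *For every $\omega\ge0$, if $\gamma\lambda<c_{\rm safe}$ then $\lambda$ is safe, and the convergence is geometric.*

The constant $c_{\rm safe}$ equals $(1-\gamma)/2$ at $\tau=1$ and tends to $\sqrt{1-\gamma}/2$ as $\tau\to0$.

### 4.3 Oscillation

Let $p_j$ be the law of a sum of $j$ independent copies of $\xi$, and put $g_j(n)=p_j(n+1)-p_j(n)$. Define
$$\frac1{c_{\rm osc}}=\frac1\tau\sum_{j\ge1}\gamma^{j-1}\sum_{n\ge0}|g_j(n)|.$$

**Theorem 2 (Oscillation).** *Let $\omega\ge0$ and $\gamma\lambda>c_{\rm osc}$. There are a finite deterministic one-agent game with uniform $\rho$ and a periodic sequence of full-support replay policies for which (2) has a nonconstant periodic orbit.*

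To compare the two theorems, define
$$c_{\rm loc}=\begin{cases}\sqrt{(1-\tau)(1-\gamma^2)},&\tau\le\frac{2\gamma}{1+\gamma},\\[2pt] 1-\frac{\tau(1+\gamma)}2,&\text{otherwise.}\end{cases}$$

**Proposition 1.** *We have $c_{\rm osc}\le c_{\rm loc}\le2\sqrt2\,c_{\rm safe}$. For $\tau=1$, all three constants equal $(1-\gamma)/2$.*

So without averaging, the bound of Harutyunyan et al. is optimal for arbitrary sequences of replay policies. With averaging, Theorem 1 is always within a factor $2\sqrt2$ of optimal.

### 4.4 The Sharp Threshold

Lemma 2 uses only the contraction property of $T$. Inequality (1) allows us to improve it asymptotically by a factor $\sqrt2$.

**Lemma 3 (Sharp Gain).** *Fix $\tau\in(0,1)$ and $\varepsilon>0$. There is $\gamma_0(\tau,\varepsilon)<1$ such that, for $\gamma\ge\gamma_0$ and all games, $\rho$ and $\omega$,*
$$(1+\varepsilon)\sqrt{\frac{2}{(1-\tau)(1-\gamma)}}$$
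*is a gain bound.*

This matches Theorem 2 and yields our main result.

**Theorem 3 (Sharp Threshold).** *Fix $\tau,\varepsilon\in(0,1)$, and put*
$$\lambda_*=\sqrt{(1-\tau)(1-\gamma)/2}.$$
*For all $\gamma$ sufficiently close to $1$ and all $\omega\ge0$, every $\lambda\le(1-\varepsilon)\lambda_*$ is safe, and no $\lambda\ge(1+\varepsilon)\lambda_*$ is safe.*

The convergence half also covers truncated traces and buffers that mix several policies. In these cases $\|e_k\|\le\frac c{1-c}\|TQ_k-Q_k\|$. For $c<1/2$ this gives $\|e_k\|\le\frac c{1-2c}\|u_k\|$, and the extra factor tends to $1$ in the range of the theorem.

### 4.5 Fixed Replay Policy

Theorem 2 varies the replay policy over time. The square-root limit persists when that policy is fixed.

**Theorem 4 (Fixed Replay).** *Let $\tau\in(0,1)$, $\omega>0$ and $\mu_k\equiv\mu$.*

*(a) If $\gamma\lambda<c_{\rm loc}$, then $Q^*$ is locally exponentially stable for every game, fixed $\rho$ and $\mu$.*

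*(b) If $\gamma\lambda>c_{\rm loc}$, there are a one-agent, two-action game and a full-support $\mu$ such that, with uniform $\rho$, the sequence $Q_k$ fails to converge for Lebesgue-almost every $Q_0$. Suppose instead that the target policy follows $\rho_{k+1}=(1-\tau')\rho_k+\tau'\pi_k$, where $\pi_k\propto\rho_ke^{Q_k/\omega}$ and $\tau'\in(0,1]$. Then $Q_k$ fails to converge for almost every $(Q_0,\rho_0)$.*

*(c) If $\gamma\lambda>c_{\rm loc}$ and $\varepsilon\in(0,1)$, the failure with uniform $\rho$ also occurs in a game with $O_{\gamma,\tau,\lambda}(\varepsilon^{-2})$ two-action agents. In this game $\mu$ and $\pi_{Q^*}$ are product policies, and each agent's two policies are within $\varepsilon$ in total variation.*

As $\tau\to0$, the stability boundary becomes $\gamma^2(1+\lambda^2)=1$. For fixed $\tau<1$ and $\gamma\to1$, it is asymptotic to $2\lambda_*$.

## 5 A Didactic Example

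Take $\gamma=0.99$ and $\tau=0.01$, as Su and Lu do. The earlier guarantee covers $\lambda<0.00505\ldots$. Theorem 1 covers every $\lambda\le0.05$, and Theorem 4(b) gives a counterexample for every $\lambda\ge0.142$.

For $\lambda=0.8$, arrange five states in a cycle. One action steps left and earns a large reward. The other steps right and earns nothing. The replay policy almost always steps right. In the limit of deterministic policies, the Jacobian of (2) has the eigenvalue $1-\tau\alpha$, where
$$\alpha=\frac{1-\gamma\bar z}{1-cz}$$
and $z$ is the fifth root of unity at angle $72^\circ$. The real part of $\alpha$ has the sign of
$$1-(\gamma+c)\cos72^\circ+\gamma c\cos144^\circ\approx-0.185 .$$
Hence $|1-\tau\alpha|>1$ for every $\tau>0$. By Appendix A.7, this game satisfies the conclusions of Theorem 4(b) for every $\tau\in(0,1)$.

## 6 Conclusion

For exact tabular updates with a fixed target policy, a soft target critic extends the safe range of unweighted traces from order $1-\gamma$ to order $\sqrt{1-\gamma}$. The leading constant is $\sqrt{(1-\tau)/2}$. Guarantees for longer traces need further assumptions or a different update. For a fixed replay policy, we have located the threshold of global convergence only between $(1-o(1))\lambda_*$ and $(2+o(1))\lambda_*$. Convergence with a moving target policy remains open.

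## A Proofs

### A.1 Lemma 1

Put $u_k=(Q_{k+1}-Q_k)/\tau=TQ_k-Q_k+e_k$ and $\beta=1-\tau(1-\gamma)$. Fix $0\le m\le n$.

Let $Q'_k=Q^*$ for $k\le m$. Continue $Q'$ by (3), with input $e_k$ for $m\le k\le n$ and input zero afterwards. This is a bounded solution on $\mathbb Z$, so its normalized increments satisfy
$$\|u'_n\|\le c\Gamma\max_{m\le k\le n}\|u_k\|.$$
Both sequences receive the same input on $[m,n]$. Therefore
$$\|u_n-u'_n\|\le2\|Q_n-Q'_n\|\le2\beta^{n-m}\|Q_m-Q^*\|.$$
Also,
$$\|Q_m-Q^*\|\le\frac{\|TQ_m-Q_m\|}{1-\gamma}\le\frac{2\|u_m\|}{1-\gamma}.\tag{5}$$
Combining these inequalities,
$$\|u_n\|\le\frac{4\beta^{n-m}}{1-\gamma}\|u_m\|+c\Gamma\max_{m\le k\le n}\|u_k\|.$$

Taking $m=0$ shows that $(u_k)$ is bounded. Let $U_m=\sup_{k\ge m}\|u_k\|$, and choose $L$ with $4\beta^L/(1-\gamma)\le(1-c\Gamma)/2$. Then $U_{m+L}\le\frac{1+c\Gamma}2U_m$, and (5) finishes the proof. ∎

### A.2 Lemma 2

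Here and in A.3, $(Q_k)$ is the bounded solution of (3), and
$$E=\sup_k\|e_k\|,\quad W=\frac{2E}{1-\gamma},\quad Y_k=TQ_k+e_k,\quad\Delta(h)=\sup_k\|Q_k-Q_{k-h}\|.$$
The function $\Delta$ is bounded and even, and $\Delta(h)\le|h|\Delta(1)$.

Let $\xi'$ be a copy of $\xi$. For $h\ge1$, equations (3) and (4) give
$$Q_k-Q_{k-h}=\sum_{i=1}^h\tau q^{i-1}\,\mathbb E\,[Y_{k-i}-Y_{k-h-\xi'}].$$
Hence
$$\Delta(h)\le\sum_{i=1}^h\tau q^{i-1}\big(2E+\gamma\,\mathbb E\,\Delta(h-i+\xi')\big).\tag{6}$$
If $\tau=1$, this gives $\Delta(1)\le W$, as required.

Let $\tau<1$. By the intermediate value theorem, some $\theta\in(q,1)$ satisfies
$$(1-q\theta)(\theta-q)=\gamma\tau^2\theta.$$
Equivalently, $q(1-\theta)^2=(1-\gamma)\tau^2\theta$. Put $f(h)=W(1-\theta^h)$. With $f$ in place of $\Delta$, the right side of (6) equals
$$W(1-q^h)-\gamma W\,\frac{\tau(\theta^h-q^h)}{\theta-q}\,\frac{\tau\theta}{1-q\theta}=f(h).$$
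Thus $\sup_{h\ge1}(\Delta-f)^+\le\gamma\sup_{h\ge1}(\Delta-f)^+$, and so $\Delta\le f$.

It follows that $\Delta(1)\le\tau E/\Lambda$, where $\Lambda=\tau(1-\gamma)/(2(1-\theta))$. The equation for $\theta$ becomes
$$4\Lambda^2-2\tau(1-\gamma)\Lambda=q(1-\gamma),$$
whose positive root is $c_{\rm safe}$. ∎

### A.3 Lemma 3

Fix $\delta\in(0,1)$, and let $\sigma^2=\operatorname{Var}\xi=q/\tau^2$.

**Step 1: causal comparison.** Let $(\xi_j)_{j\le m}$ and $(\xi'_j)_{j\le m}$ each be i.i.d. copies of $\xi$, coupled so that
$$\xi'_{j+1}\text{ is independent of }(\xi_1,\dots,\xi_j,\xi'_1,\dots,\xi'_j)\quad\text{for every }j<m.\tag{7}$$
Suppose that $Z=\sum_{j\le m}(\xi'_j-\xi_j)$ has a symmetric law. We claim that
$$\Delta(h)\le W(1-\gamma^m)+\gamma^m\,\mathbb E\,\Delta(h+Z).\tag{8}$$

Fix times $k,l$ and a pair $x$. Put $K_j=k-\sum_{i\le j}\xi_i$ and $K'_j=l-\sum_{i\le j}\xi'_i$. Define random distributions on state-action pairs by letting $\nu_0$ be the point mass at $x$ and
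$$\nu_j=\nu_{j-1}P^{\pi_{Q_{K_j}}}.$$
Then $\nu_j$ is a function of $\xi_1,\dots,\xi_j$. Hence $\xi_{j+1}$ is independent of $(\nu_j,K_j)$. By (7), $\xi'_{j+1}$ is independent of $(\nu_j,K'_j)$.

Let $D_j=\mathbb E\langle\nu_j,Q_{K_j}-Q_{K'_j}\rangle$. Apply (4) to the two terms separately, and then apply (1):
$$D_j=\mathbb E\langle\nu_j,Y_{K_{j+1}}-Y_{K'_{j+1}}\rangle\le2E+\gamma D_{j+1}.$$
We have $D_0=Q_k(x)-Q_l(x)$ and $D_m\le\mathbb E\,\Delta(k-l+Z)$. Exchanging $k$ and $l$ gives the same upper bound, because $\Delta$ is even and $Z$ is symmetric. This proves (8).

**Step 2: delayed reflection.** We construct a coupling as in Step 1 with $Z$ bounded and
$$v:=\mathbb EZ^2\ge4(1-\delta)\sigma^2m.\tag{9}$$

For an integer $M\ge2$, write $\xi=\eta+M\zeta$ with $\eta\in\{1,\dots,M\}$ and $\zeta\in\{0,1,\dots\}$. The variables $\eta$ and $\zeta$ are independent, and $\operatorname{Var}\eta\to\sigma^2$ as $M\to\infty$.

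Let $F_N$ be the distribution function of a sum of $N$ independent copies of $\eta$. Draw $U$ uniformly from $(0,1)$. Then draw two blocks of $N$ copies of $\eta$, conditioned to have sums $F_N^{-1}(U)$ and $F_N^{-1}(1-U)$ respectively. Call this a *reflected pair*. Each block is marginally i.i.d., and the difference of the two sums is symmetric.

The standardized sums converge weakly to a standard Gaussian and have second moment $1$. Their quantile functions therefore converge in $L^2(0,1)$. So the difference of the two sums has variance $(4+o(1))N\operatorname{Var}\eta$ as $N\to\infty$.

Take $m=N^2$, and divide each of the sequences $(\eta_j)$ and $(\eta'_j)$ into $N$ blocks of length $N$.

- For $i<N$, block $i$ of $\eta'$ and block $i+1$ of $\eta$ form a reflected pair. These pairs are independent.
- The first block of $\eta$ and the last block of $\eta'$ are drawn i.i.d., independently of each other and of the pairs.
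- Set $\xi_j=\eta_j+M\zeta_j$ and $\xi'_j=\eta'_j+M\zeta_j$, with a shared i.i.d. sequence $(\zeta_j)$ independent of all blocks.

Both sequences are i.i.d. geometric. Block $i$ of $\eta'$ is independent of the earlier blocks of $\eta'$ and of the first $i$ blocks of $\eta$, which gives (7).

The variable $Z$ is a sum of independent symmetric terms, and $|Z|\le C:=mM$. Its variance is at least $(N-1)(4+o(1))N\operatorname{Var}\eta$. Choosing $M$ and then $N$ large gives (9).

**Step 3: an affine bound.** Put $\kappa=\sqrt{2(\gamma^{-m}-1)/v}$. By symmetry,
$$\gamma^m\,\mathbb Ee^{-\kappa Z}=\gamma^m\,\mathbb E\cosh(\kappa Z)\ge\gamma^m(1+\kappa^2v/2)=1.$$
For $h\ge-C$, define
$$f(h)=W\big(1-e^{-\kappa(h+C)}\big)+C\Delta(1).$$
For $-C\le h\le0$ we have $\Delta(h)\le C\Delta(1)\le f(h)$. For $h\ge1$, the choice of $\kappa$ gives
$$W(1-\gamma^m)+\gamma^m\,\mathbb Ef(h+Z)\le f(h).$$
By (8), the finite number $\sup_{h\ge-C}(\Delta-f)^+$ is at most $\gamma^m$ times itself, so it is zero. Consequently,
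$$\Delta(h)\le W\kappa h+C\big(W\kappa+\Delta(1)\big)\qquad(h\ge1).\tag{10}$$

**Step 4: removing the intercept.** Define a Markov chain on the nonnegative integers, absorbed at $0$, with $H_0=1$. From $h\ge1$, draw independent $\xi,\xi'$. Move to $0$ if $\xi>h$, and to $h-\xi+\xi'$ otherwise.

Conditionally on $\xi>h$, the variable $\xi-h$ has the law of $\xi'$. Hence $(H_n)$ is a nonnegative martingale, and $\mathbb EH_n=1$. It converges almost surely and is integer valued, so it is eventually constant. From each $h\ge1$ it moves to $0$ with probability $q^h>0$. Its limit is therefore $0$.

Choose $n$ with $C\Pr(H_n\ne0)\le\delta$. Iterating (6), and then using (10) and $\Delta(0)=0$, gives
$$\Delta(1)\le2En+\mathbb E\,\Delta(H_n)\le2En+W\kappa+\delta\big(W\kappa+\Delta(1)\big).$$
Thus
$$\frac1{\tau(1-\delta)}\Big(2n+\frac{2(1+\delta)\kappa}{1-\gamma}\Big)$$
is a gain bound.

The numbers $m,v,C,n$ depend only on $\tau$ and $\delta$. As $\gamma\to1$, we have $\kappa\sim\sqrt{2m(1-\gamma)/v}$. By (9) and $\tau^2\sigma^2=q$, the gain bound is at most
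$$(1+o(1))\,\frac{1+\delta}{(1-\delta)^{3/2}}\sqrt{\frac2{q(1-\gamma)}}.$$
Taking $\delta$ small proves the lemma. ∎

### A.4 Theorem 2

We drive (3) with a prescribed periodic input. We then show that suitable replay policies generate exactly that input.

Since $c>c_{\rm osc}$, there are integers $L,N$ such that $cG>1$, where
$$G=\frac1\tau\sum_{j=1}^L\gamma^{j-1}\Big(\sum_{0\le n<N}|g_j(n)|-\sum_{n\ge N}|g_j(n)|\Big).$$

**The game.** Let $B>0$ be a scale, chosen below. The states are a sink and the triples
$$(j,\phi,b)\in\{1,\dots,L\}\times\mathbb Z_N\times\{\pm1\}.$$
Every state has the same $2N+1$ actions.

- The action *go* has reward $0$. It increases $j$ by one, and it leads to the sink from $j=L$ or from the sink.
- The action *jump*$(\phi,b)$ has reward $-2cB/(1-\gamma)$ and leads to $(1,\phi,b)$.

Write $x^+$ for the state that follows the pair $x$.

**The input.** Put $w_k(\text{sink})=0$ and
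$$w_k(j,\phi,b)=bB\operatorname{sign}g_j\big((\phi-k)\bmod N\big),\qquad e_k(x)=c\,w_k(x^+),$$
with residues taken in $\{0,\dots,N-1\}$.

Let $(Q_k)$ be the bounded solution of (3). Let $(Q^\circ_k)$ be the bounded solution with $T$ replaced by $T^\circ Q=r+\gamma P^{\rm go}Q$. By uniqueness, both are $N$-periodic. Since $P^{\rm go}r=0$, iterating (4) gives
$$Q^\circ_k(x)=r(x)+\sum_{j\ge1}\gamma^{j-1}\sum_np_j(n)\,e_{k-n}(x_{j-1}),\tag{11}$$
where $x_0=x$ and $x_j=(x_{j-1}^+,\textit{go})$.

In particular $\|Q_k^\circ-r\|\le cB/(1-\gamma)$, so *go* always maximizes $Q_k^\circ(s,\cdot)$. For uniform $\rho$, the value $V_Q(s)$ is within $\omega\log|A|$ of $\max_aQ(s,a)$. Hence $\|TQ_k^\circ-T^\circ Q_k^\circ\|\le\omega\log|A|$, and (4) gives
$$\sup_k\|Q_k-Q_k^\circ\|\le\frac{\omega\log|A|}{1-\gamma}.$$

**The increments.** Fix $k$, $s$ and $b$. Let $x=(s,\textit{jump}(\phi,b))$ with $\phi\equiv k\pmod N$. By (11),
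$$b\,\big(Q^\circ_{k+1}-Q^\circ_k\big)(x)=c\sum_{j=1}^L\gamma^{j-1}\sum_{n\ge0}g_j(n)\,b\,w_{k-n}(j,\phi,b)\ge\tau cGB.$$
For $u_k=(Q_{k+1}-Q_k)/\tau$, it follows that
$$b\,u_k(x)\ge cGB-\frac{2\omega\log|A|}{\tau(1-\gamma)}.$$
Since $|A|$ does not depend on $B$, we can choose $B$ so large that the right side exceeds $B$.

**The replay policies.** At every time and state, $u_k(s,\cdot)$ now takes a value above $B$ and a value below $-B$. Since $|w_k(s)|\le B$, there is a full-support distribution $\mu_k(\cdot|s)$ with
$$\sum_a\mu_k(a|s)\,u_k(s,a)=w_k(s).$$
Choose these distributions $N$-periodically. Then $e_k=cP^{\mu_k}u_k$, so (3) becomes (2). The orbit is nonconstant because $u_k\ne0$. ∎

### A.5 Proposition 1

Let $\psi(t)=(\sqrt{1+qt^2}-\gamma)/t$. Its derivative has the sign of $\gamma-(1+qt^2)^{-1/2}$, and $\psi(2/\tau)=1-\tau(1+\gamma)/2$. Minimizing gives
$$c_{\rm loc}=\min_{0<t\le2/\tau}\psi(t).\tag{12}$$

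For $t\in(0,2/\tau]$, choose $z$ with $|z|=1$ and $|1-z|=\tau t$. The generating function $\varphi(z)=\mathbb Ez^\xi=\tau z/(1-qz)$ has modulus $(1+qt^2)^{-1/2}$. Moreover,
$$\sum_{n\ge0}g_j(n)z^{n+1}=(1-z)\varphi(z)^j.$$
Therefore
$$\frac1{c_{\rm osc}}\ge t\sum_{j\ge1}\gamma^{j-1}(1+qt^2)^{-j/2}=\frac1{\psi(t)},$$
which proves $c_{\rm osc}\le c_{\rm loc}$.

If $\tau\le2\gamma/(1+\gamma)$, then $c_{\rm loc}\le\sqrt{2q(1-\gamma)}\le2\sqrt2\,c_{\rm safe}$. Otherwise $c_{\rm loc}<1-\gamma\le2c_{\rm safe}$. The last inequality follows from
$$\tau^2(1-\gamma)^2+4q(1-\gamma)\ge(1-\gamma)^2(2-\tau)^2.$$

For $\tau=1$, each $p_j$ is a point mass, so $1/c_{\rm osc}=2/(1-\gamma)$. The other two values follow from their definitions. ∎

### A.6 Theorem 3

If $\lambda\le(1-\varepsilon)\lambda_*$, the gain bound $\Gamma=(1+\varepsilon)/\lambda_*$ of Lemma 3 satisfies $c\Gamma<1$. Lemma 1 then shows that $\lambda$ is safe.

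For the converse, $p_j$ vanishes at $0$ and at infinity, so $\sum_n|g_j(n)|\ge2\max_np_j(n)$. In the next display only, $\pi$ denotes the circle constant. The lattice local central limit theorem and an integral comparison give
$$\max_np_j(n)\sim\frac1{\sigma\sqrt{2\pi j}}\quad(j\to\infty),\qquad\sum_{j\ge1}\frac{\gamma^{j-1}}{\sqrt j}\sim\sqrt{\frac\pi{1-\gamma}}\quad(\gamma\to1).$$
Hence
$$\frac1{c_{\rm osc}}\ge(1-o(1))\frac{\sqrt2}{\tau\sigma\sqrt{1-\gamma}}=\frac{1-o(1)}{\lambda_*}.$$
For $\gamma$ close to $1$, Theorem 2 therefore applies to every $\lambda\ge(1+\varepsilon)\lambda_*$. ∎

### A.7 Theorem 4

For $\omega>0$, the map (2) is real analytic and $Q^*$ is its only fixed point. Its Jacobian at $Q^*$ is $\mathcal J(\pi_{Q^*},\mu)$, where
$$\mathcal J(\pi,\mu)=I-\tau(I-cP^\mu)^{-1}(I-\gamma P^\pi).$$

**Part (a).** Let $1-\tau\alpha$ be an eigenvalue with eigenvector $v$, and put $t=|\alpha|$. Then
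$$(1-\alpha)v=\gamma P^\pi v-c\alpha P^\mu v,$$
so $|1-\alpha|\le\gamma+ct$. In particular $t>0$.

Suppose that $|1-\tau\alpha|\ge1$. Then $2\operatorname{Re}\alpha\le\tau t^2$, and so $|1-\alpha|^2\ge1+qt^2$. If $t\le2/\tau$, this gives $c\ge\psi(t)\ge c_{\rm loc}$. If $t>2/\tau$, then $t-1\le\gamma+ct$ gives $c>\psi(2/\tau)\ge c_{\rm loc}$. Thus $c<c_{\rm loc}$ forces the spectral radius below $1$, which proves (a).

**An unstable cycle.** Now let $c>c_{\rm loc}$. By (12), some $t\in(0,2/\tau]$ has $\psi(t)<c$. Choose $\alpha$ with $|\alpha|=t$ and $|1-\tau\alpha|=1$. Then
$$|1-\alpha|=\sqrt{1+qt^2}<\gamma+c|\alpha|.$$
Move $1-\tau\alpha$ radially outward. Since $c<1$, we reach an $\alpha$ with $|1-\tau\alpha|>1$ and $|1-\alpha|=\gamma+c|\alpha|$. The unit numbers
$$z_1=\frac{1-\alpha}{|1-\alpha|},\qquad z_2=-z_1\frac{|\alpha|}\alpha$$
satisfy $1-\gamma z_1=\alpha(1-cz_2)$. Hence
$$\Big|1-\tau\,\frac{1-\gamma z_1}{1-cz_2}\Big|>1.\tag{13}$$
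This condition is open. We may therefore assume that $z_i=\chi_0(d_i)$, where $N$ is prime, $\chi_0$ is a nontrivial character of $\mathbb Z_N$, and $d_1\ne d_2$.

Consider a game on $\mathbb Z_N$ in which each joint action $a$ shifts the state by $d(a)\in\{d_1,d_2\}$. For a state-independent policy $\nu$ and a character $\chi$, put $\hat\nu(\chi)=\sum_a\nu(a)\chi(d(a))$. The function $(s,a)\mapsto\chi(s+d(a))$ is an eigenvector of $P^\nu$ with eigenvalue $\hat\nu(\chi)$. This yields two facts about state-independent $\pi$ and $\mu$.

1. There is $\delta>0$ such that $\mathcal J(\pi,\mu)$ has an eigenvalue of modulus greater than $1$ whenever $\pi$ produces $d_1$, and $\mu$ produces $d_2$, with probability at least $1-\delta$. This follows from (13) by continuity.

2. For fixed $\pi$, the matrix $\mathcal J(\pi,\mu)$ is invertible for all but finitely many values of the probability that $\mu$ produces $d_2$.

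To prove the second fact, use $(I-cP^\mu)\mathcal J=qI+\tau\gamma P^\pi-cP^\mu$. Sylvester's determinant identity reduces this to a circulant matrix on $\mathbb Z_N$, giving the determinant
$$q^{N(|A|-1)}\prod_\chi\big(q+\tau\gamma\hat\pi(\chi)-c\hat\mu(\chi)\big).$$
The factor of the trivial character is at least $q(1-\gamma)>0$. Every other factor is a nonconstant affine function of that probability, since $N$ is prime and so $\chi(d_1)\ne\chi(d_2)$.

**From instability to nonconvergence.** Let $F$ be real analytic on a connected open set. Suppose that at a fixed point, $DF$ is invertible and has an eigenvalue of modulus greater than $1$.

The center-stable manifold theorem (Shub, 1987, Theorem III.7) provides a neighborhood of the fixed point and a $C^1$ disc of positive codimension. The disc contains every point whose forward orbit stays in that neighborhood.

The analytic function $\det DF$ is not identically zero, so its zero set is null. Off this set, $F$ is a local diffeomorphism. Preimages of null sets are therefore null. Every orbit converging to the fixed point eventually enters the disc, so the initial points of such orbits form a null set.

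**Part (b).** Use actions $1,2$ with shifts $d_1,d_2$ and rewards $R,0$, where $R>0$. For uniform $\rho$, symmetry gives $Q^*(s,a)=r(a)+\text{const}$. Thus
$$\pi_{Q^*}(1|s)=\frac{e^{R/\omega}}{1+e^{R/\omega}},$$
which is at least $1-\delta$ for large $R$.

Let $\pi^1$ be the policy that always plays $1$. Choose $\mu(2)\in(1-\delta,1)$ so that both $\mathcal J(\pi_{Q^*},\mu)$ and $\mathcal J(\pi^1,\mu)$ are invertible. Any limit of (2) is $Q^*$, so the preceding argument proves the claim for fixed $\rho$.

For moving $\rho$, put $y_s=\rho(2|s)$. The update of $(Q,y)$ is analytic on the connected open set where
$$(1-y_s)e^{Q(s,1)/\omega}+y_se^{Q(s,2)/\omega}>0\quad\text{for all }s.$$
Suppose that $\rho_0$ has full support and $Q_k\to Q_\infty$. At a state where $Q_\infty(s,1)\ne Q_\infty(s,2)$, the odds of the worse action eventually shrink at every step by a factor bounded away from $1$. Hence at every state, tied or not, the regularized value tends to $\max_aQ_\infty(s,a)$.

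Since $u_k\to0$, the limit $Q_\infty$ solves the unregularized Bellman equation. Its solution favors action $1$ by $R$ in every state. Therefore $(Q_k,y_k)\to(Q_\infty,0)$, which is a single fixed point of the update.

The Jacobian at this point is block triangular. Its diagonal blocks are
$$\mathcal J(\pi^1,\mu)\qquad\text{and}\qquad(1-\tau'+\tau'e^{-R/\omega})I.$$
It is invertible and has an eigenvalue of modulus greater than $1$. The corresponding initial conditions thus form a null set.

**Part (c).** Take the smallest odd number $n\ge8\varepsilon^{-2}\log(1/\delta)$ of agents, each with actions $\{1,2\}$. The shift is $d_1$ if the majority plays $1$, and $d_2$ otherwise. Let $\rho$ be uniform and
$$r(a)=R\,\#\{i:a_i=1\}.$$
Again $Q^*(s,a)=r(a)+\text{const}$, so $\pi_{Q^*}$ is a product policy. Choose $R$ so that each agent plays $1$ with probability $1/2+\varepsilon/4$.

Under $\mu$, let the agents independently play $2$ with a common probability in $(1/2+\varepsilon/4,\,1/2+\varepsilon/2)$. The probability of the shift $d_2$ is strictly increasing in this parameter. We can therefore choose it so that $\mathcal J$ is invertible.

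Each agent's two policies differ by less than $\varepsilon$ in total variation. By Hoeffding's inequality, $\pi_{Q^*}$ produces $d_1$, and $\mu$ produces $d_2$, with probability at least $1-e^{-n\varepsilon^2/8}\ge1-\delta$. The null-set argument applies once more. ∎
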